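\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\co}{\mathrm{co}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Noncoercive Equilibrium Problems and Compactness at Infinity\\[4pt]
\large Converse Existence Theorems in Infinite Dimensional Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In infinite dimensions, existence theorems based on asymptotic directions come with a compactness condition at infinity. We prove a converse for each individual bifunction of a standard class. The space is reflexive with its weak topology, or the dual of a separable space with its weak$^*$ topology. The problem is pseudomonotone in Minty form, and the bifunction is upper semicontinuous and semistrictly quasi-concave in the unknown. Then the asymptotic criterion is valid on all closed convex feasible sets if and only if the compactness condition holds on all those on which the problem is not trivial. Otherwise there is an unsolvable problem on a set containing no half-line.

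For a nontrivial bifunction of this class that is defined on a whole reflexive space and is norm continuous in the unknown, we reduce the condition to an a priori estimate on line segments, and we characterize solvability on all closed convex sets. For a nonzero monotone hemicontinuous operator on a reflexive space, the criterion is valid exactly when the operator is semicoercive.

Finally, we treat nonconvex, sequentially weakly lower semicontinuous functions on reflexive spaces. We characterize the validity of the criterion for those that are continuous on segments, and attainment on all closed convex sets for those that are uniformly continuous.
\end{abstract}

\section{Introduction}

Let $X$ be a reflexive Banach space with its weak topology $\sigma$, or the dual of a separable Banach space with its weak$^*$ topology $\sigma$. A \emph{feasible set} is a nonempty $\sigma$-closed convex subset of $X$. Given feasible sets $C\subseteq K$ and a bifunction $\psi:K\times K\to\R$, consider the equilibrium problem \cite{BO}
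$$(EP)\qquad \text{find } \bar x\in C \text{ with } \psi(\bar x,y)\geq 0 \text{ for every } y\in C.$$
We write $S(\psi,C)$ for its solution set.

When $C$ is unbounded, one usually solves the problem on $C_n:=\{x\in C:\|x\|\le n\}$ and follows the solutions $x_n$. If they escape to infinity, every $\sigma$-limit of $x_n/\|x_n\|$ lies in a cone $R(\psi,C)$ of asymptotic directions, recalled in Section 2. In finite dimensions the limit is a unit vector, so $R(\psi,C)=\{0\}$ implies existence. In infinite dimensions the limit may be zero, and a compactness condition is added to exclude this; see \cite{AGT,BBGT,FB,MM1}. A recent result of this kind is due to Fakhar, Hajisharifi and Soltani, whose compactness condition is called $(K_\sigma)$.

\begin{theorem}[{\cite[Corollary 3]{FHS}}]\label{thm:FHS}
Assume that $\psi$ vanishes on the diagonal, $-\psi$ is pseudomonotone, and each $\psi(\cdot,y)$ is quasi-concave and $\sigma$-upper semicontinuous. If $(K_\sigma)$ holds on $C$, then $R(\psi,C)=\{0\}$ exactly when $S(\psi,C)$ is nonempty and contains no half-line.
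\end{theorem}

Examples show that the compactness condition cannot simply be deleted. They do not show whether a better argument could succeed with a much weaker one. To make this question precise, say that \emph{the asymptotic criterion is valid for $\psi$} if
$$R(\psi,C)=\{0\}\ \Longrightarrow\ S(\psi,C)\neq\emptyset\qquad\text{for every feasible } C\subseteq K.$$
We determine when this happens, for the bifunctions of Theorem \ref{thm:FHS} that satisfy a weak form of semistrict quasi-concavity. No continuity in $y$ is assumed. The results are as follows.

\begin{itemize}
\item The criterion is valid if and only if $(K_\sigma)$ holds on every feasible set $C$ with $S(\psi,C)\ne C$. One failure of $(K_\sigma)$ on such a set produces an unsolvable problem on a feasible set containing no half-line (Theorem \ref{thm:main}).

\item Let $K=X$ be reflexive, $\psi(\cdot,y)$ norm continuous, and $S(\psi,X)\neq X$. Then validity can be decided from problems on segments. It holds if and only if, for each $y$, the points $x$ that solve the problem on $[y,x]$ obey an estimate $\|x\|\le M+\sum_{i=1}^m|\ell_i(x)|$ with $\ell_i\in X^*$ (Theorem \ref{thm:segments}). Under the same assumptions we characterize solvability on every feasible set (Theorem \ref{thm:all}).

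\item For a nonzero monotone hemicontinuous operator on a reflexive space, validity is equivalent to a single semicoercivity inequality (Corollary \ref{cor:semi}). We also identify the operators of this class whose variational inequalities are solvable for all feasible sets and all right-hand sides. They need not be coercive (Corollary \ref{cor:LS} and Example \ref{ex:noncoercive}).
\end{itemize}

Necessary and sufficient conditions for solvability on one \emph{fixed} feasible set are given in \cite{DH,FB,MM1,Penot}. The closest converse results in which the data vary concern convex functions or linear operators. Adly, Ernst and Th\'era \cite{AET} characterized semicoercive convex functions by stability of their minima under uniform perturbations. Ernst, Th\'era and Z\u alinescu \cite{ETZ} characterized the continuous convex functions on a reflexive space that attain their infimum on every closed convex set. Converses of the Lions--Stampacchia theorem \cite{LS} for bounded linear operators appear in \cite{ET,Y}. Theorems \ref{thm:all} and \ref{thm:minall} answer the question of \cite{ETZ} for pseudomonotone problems and for a class of nonconvex functions. For an equilibrium problem there is no objective function, and the relation $\psi(x,y)\geq0$ need not be transitive, so arguments with sublevel sets are not available. We build the unsolvable problem directly from polytopes. We make no claim about equilibrium problems outside the stated classes.

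The plan is as follows. Section 2 collects definitions and standard facts. Section 3 contains the construction of an unsolvable problem. Section 4 gives the main theorems and their consequences for variational inequalities. Section 5 treats minimization without convexity.

\section{Preliminaries}

Throughout, $(X,\sigma)$ is a real space of one of the two kinds above, and $\dim X\ge2$. Closed balls are $\sigma$-compact and sequentially $\sigma$-compact. When $X$ is said to be reflexive, $\sigma$ is the weak topology. A \emph{polytope} is the convex hull of a nonempty finite set.

The asymptotic cone $E^\infty$ of a set $E$ consists of the $\sigma$-limits of sequences $x_k/t_k$ with $x_k\in E$ and $t_k\to+\infty$. For a feasible set $C$ and any $y\in C$,
$$C^\infty=\{u: y+tu\in C \text{ for all } t\ge0\}.$$
We call $C$ \emph{linearly bounded} if $C^\infty=\{0\}$. The generalized asymptotic function of $f:C\to\R$, introduced in \cite{FHS}, is
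$$f^{\sigma g}(u):=\inf\{\lambda\in\R: u\in[f\le\lambda]^\infty\},\qquad [f\le\lambda]:=\{x\in C:f(x)\le\lambda\}.$$

\medskip
\noindent\textbf{Assumption (P).} The set $K$ is feasible and $\psi:K\times K\to\R$ has the following properties.
\begin{itemize}
\item[(P1)] $\psi(x,x)=0$, and $\psi(x,y)<0$ implies $\psi(y,x)>0$.
\item[(P2)] Each $\psi(\cdot,y)$ is quasi-concave and $\sigma$-upper semicontinuous.
\item[(P3)] If $\psi(x,y)>0$ and $\psi(x',y)\ge0$, then $\psi((1-t)x+tx',y)>0$ for $0\le t<1$.
\end{itemize}

The implication in (P1) says that $-\psi$ is pseudomonotone. Thus (P1) and (P2) are the standing hypotheses of Theorem \ref{thm:FHS}. Given (P2), property (P3) holds if $\psi(\cdot,y)$ is concave, or just semistrictly quasi-concave as in \cite{BS}. Since $\psi(w,w)=0$, (P3) gives
\begin{equation}\label{eq:between}
\psi(v,w)>0,\quad w=(1-s)x+sv,\quad 0<s<1\qquad\Longrightarrow\qquad\psi(x,w)<0 .
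\end{equation}

\begin{remark}\label{rem:Minty}
Let $\phi:K\times K\to\R$ vanish on the diagonal and be pseudomonotone, that is, $\phi(x,y)\ge0$ implies $\phi(y,x)\le0$. Let $\phi(x,\cdot)$ be convex and $\sigma$-lower semicontinuous. Then $\psi(x,y):=-\phi(y,x)$ satisfies (P). If each $\phi(\cdot,y)$ is upper semicontinuous on segments, Minty's argument gives $S(\phi,C)=S(\psi,C)$. Indeed, one inclusion is pseudomonotonicity. For the other, take $x\in S(\psi,C)$, $y\in C$ and $y_t=(1-t)x+ty$. Then $0=\phi(y_t,y_t)\le t\phi(y_t,y)$, and we divide by $t$ and let $t\downarrow0$. So the usual pseudomonotone problems are covered.
\end{remark}

The cone used in \cite{FHS} consists of the $u\in C^\infty$ with $(-\psi(\cdot,y)|_C)^{\sigma g}(u)\le0$ for all $y\in C$. Under (P), the sets $\{x\in C:\psi(x,y)\ge-\varepsilon\}$ with $\varepsilon\geq 0$ are feasible and contain $y$. Hence this cone is
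$$R(\psi,C)=\{u\in C^\infty:\ \psi(y+tu,y)\ge0\text{ for all }y\in C,\ t\ge0\}.$$

\begin{definition}
Let $C\subseteq K$ be feasible. Only indices $n$ with $C_n\neq\emptyset$ are considered.
\begin{itemize}
\item A sequence $(x_k)$ is \emph{vanishing} if $\|x_k\|\to\infty$ and $x_k/\|x_k\|\xrightarrow{\sigma}0$. This property is invariant under translations.
\item A \emph{truncation sequence} of $C$ is a sequence $x_k\in S(\psi,C_{n_k})$ with $n_k\to\infty$.
\item $\psi$ is \emph{coercive} on $C$ if, for some $n$, the set
$$T(C,n):=\{x\in C:\psi(x,y)\ge0\text{ for all }y\in C_n\}$$
is bounded.
\item \cite[Definition 4]{FHS} Condition $(K_\sigma)$ holds on $C$ if every unbounded sequence $x_n\in S(\psi,C_n)$ has a subsequence $(x_{n_k})$ with the following property. There are $w_k\in C$ and $d\in C^\infty\setminus\{0\}$ such that $\psi(x_{n_k},\cdot)\le\psi(w_k,\cdot)$ on $C_{n_k}$ and $w_k/\|w_k\|\xrightarrow{\sigma}d$.
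\end{itemize}
\end{definition}

The next proposition is the standard truncation argument; compare \cite{FHS,FB}.

\begin{proposition}\label{prop:basic}
Assume (P), and let $C\subseteq K$ be feasible.
\begin{itemize}
\item[(i)] $S(\psi,C_n)\ne\emptyset$ whenever $C_n\neq\emptyset$.
\item[(ii)] Let $(x_k)$ be a truncation sequence of $C$. If it is bounded, then $S(\psi,C)\neq\emptyset$. If $\|x_k\|\to\infty$ and $x_k/\|x_k\|\xrightarrow{\sigma}u$, then $u\in R(\psi,C)$.
\item[(iii)] If $\psi$ is coercive on $C$, then $S(\psi,C)$ is nonempty and $\sigma$-compact.
\item[(iv)] If $R(\psi,C)=\{0\}$ and $C$ has no vanishing truncation sequence, then $\psi$ is coercive on $C$.
\end{itemize}
\end{proposition}

\begin{proof}
For $y\in C$, the set $F(y):=\{x\in C:\psi(x,y)\ge0\}$ is feasible and contains $y$.

(i) Suppose that $x\in\co\{y_1,\dots,y_m\}$ lies in no $F(y_i)$. Then $\psi(y_i,x)>0$ for all $i$, so $\psi(x,x)>0$ by quasi-concavity. This is impossible. Hence $y\mapsto F(y)\cap C_n$ is a KKM map on $C_n$ with $\sigma$-compact values. By Fan's lemma \cite{Fan}, its values have a common point.

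(ii) For each $y\in C$ we have $x_k\in F(y)$ for large $k$. So the limit of any $\sigma$-convergent subsequence lies in every $F(y)$. In the second case, $u$ lies in every $F(y)^\infty$.

(iii) The set $T(C,n)$ contains $S(\psi,C_m)$ for $m\ge n$, and it contains the $\sigma$-closed set $S(\psi,C)$. Now use (i) and (ii).

(iv) By (ii) and sequential compactness of the unit ball, all the sets $S(\psi,C_n)$ lie in one ball $\{\|x\|\le r\}$. Take $n>r$ with $C_n\ne\emptyset$. The convex set $T(C,n)$ meets the ball of radius $n$ exactly in the nonempty set $S(\psi,C_n)$. Hence $T(C,n)$ lies in the ball of radius $r$.
\end{proof}

For $g=0$, the following alternative is essentially the description of finitely well-positioned sets in \cite{MM2}.

\begin{proposition}\label{prop:estimate}
Let $X$ be reflexive, $G\subseteq X$ and $g:G\to[0,\infty)$. Exactly one of the following holds.
\begin{itemize}
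\item[(i)] There are $M>0$ and $\ell_1,\dots,\ell_m\in X^*$ with $\|x\|\le M(1+g(x))+\sum_i|\ell_i(x)|$ on $G$.
\item[(ii)] $G$ contains a vanishing sequence with $g(x_k)/\|x_k\|\to0$.
\end{itemize}
\end{proposition}

\begin{proof}
Division by $\|x_k\|$ shows that (i) and (ii) exclude each other. Suppose (i) fails. For all $\ell_1,\dots,\ell_m$ and $\varepsilon\in(0,1)$ there is then $x\in G$ with $1+g(x)+\sum_i|\ell_i(x)|<\varepsilon\|x\|$. So the origin of $X\times\R$ lies in the weak closure of the bounded set
$$\bigl\{(x,\,1+g(x))/\|x\|:\ x\in G,\ 1+g(x)\le\|x\|\bigr\}.$$
In a reflexive space, each point of the weak closure of a bounded set is the weak limit of a sequence from that set (Eberlein--\v Smulian; see \cite{Meg}). This gives (ii).
\end{proof}

\section{Construction of an Unsolvable Problem}

Suppose that a vanishing sequence solves the problem relative to a convex set $H$. We show that the solutions on a polytope can then be moved arbitrarily far in norm by an enlargement that is arbitrarily small for $\sigma$. Repeating this step removes all solutions and creates no half-line.

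\begin{proposition}\label{prop:key}
Assume (P). Let $(x_k)\subseteq K$ be vanishing, and let $H\subseteq K$ be a convex set with the following properties.
\begin{itemize}
\item[(a)] There are $p,q\in H$ with $\psi(p,q)<0$.
\item[(b)] For each polytope $P\subseteq H$, we have $x_k\in S(\psi,\co(P\cup\{x_k\}))$ for all large $k$.
\item[(c)] For each $z\in H$ and $\rho>0$, we have $z+\rho(x_k-z)/\|x_k\|\in H$ for all large $k$.
\end{itemize}
Then there is a linearly bounded feasible set $D\subseteq K$ with $S(\psi,D)=\emptyset$.
\end{proposition}

\begin{proof}
Choose a $\sigma$-closed subspace $Z$ containing $p$, $q$ and all $x_k$, and $\sigma$-continuous linear functionals $\ell_1,\ell_2,\dots$ that separate the points of $Z$. In the reflexive case take the closed linear span, which is separable. In the other case take $Z=X$.

Let $F:=\{x\in K:\psi(x,q)\ge0\}$, which is $\sigma$-closed. Call a polytope \emph{admissible} if it lies in $(H\cap Z)\setminus F$. Thus $\{p\}$ is admissible.

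\smallskip
\emph{Step 1. Let $P$ be admissible, $V$ a $\sigma$-neighborhood of $0$, and $r>0$. Then there is an admissible $P'$ with $P\subseteq P'\subseteq P+V$ such that every point of $S(\psi,P')$ has norm greater than $r$.}

Since $P$ is compact and misses $F$, we may assume that $V$ is convex and symmetric and that $(P+V)\cap F=\emptyset$. Choose $\theta\in(0,1)$ with $\theta(q-P)\subseteq\frac12V$. Put $\beta:=\max\{\|z\|:z\in P\cup\{q\}\}$, and choose $\rho$ with $\theta\rho>r+\beta$. The vectors
$$d_k:=\rho\,(x_k-q)/\|x_k\|$$
satisfy $d_k\xrightarrow{\sigma}0$ and $\|d_k\|\to\rho$. By (b) and (c), we can fix $k$ such that
$$\|x_k\|>\rho,\qquad d_k\in\tfrac12V,\qquad\theta\|d_k\|>r+\beta,\qquad v:=q+d_k\in H,$$
and such that $x_k$ solves the problem on $Q:=\co(P\cup\{q,x_k\})$. Note that $v=(1-\tau)q+\tau x_k$ with $\tau=\rho/\|x_k\|\in(0,1)$. Define
$$P':=\{(1-t)z+tv:\ z\in P,\ 0\le t\le\theta\}.$$
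This is the convex hull of $P$ and $(1-\theta)P+\theta v$. So it is a polytope, it contains $P$, and it lies in $H\cap Z\cap Q$. Since $(1-t)z+tv=z+t(q-z)+td_k$, it also lies in $P+V$. Hence $P'$ is admissible.

Let $w\in P'$. Since $w\notin F$, (P1) gives $\psi(q,w)>0$. Since $w\in Q$, we have $\psi(x_k,w)\ge0$. By (P3),
\begin{equation}\label{eq:apex}
\psi(v,w)>0\qquad\text{for all }w\in P'.
\end{equation}
Now let $x=(1-t)z+tv$ with $z\in P$ and $0\le t<\theta$. The point $w:=(1-\theta)z+\theta v\in P'$ equals $(1-s)x+sv$, where $s=(\theta-t)/(1-t)\in(0,1)$. By \eqref{eq:apex} and \eqref{eq:between}, $\psi(x,w)<0$. Therefore
$$S(\psi,P')\subseteq(1-\theta)P+\theta q+\theta d_k .$$
Every point of the right-hand side has norm at least $\theta\|d_k\|-\beta>r$.

\smallskip
\emph{Step 2.} Put $P_0:=\{p\}$ and $V_0:=X$. Given an admissible $P_{n-1}$ and a convex $\sigma$-neighborhood $V_{n-1}$ of $0$, Step 1 gives an admissible $P_n$ such that
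$$P_{n-1}\subseteq P_n\subseteq P_{n-1}+\tfrac12V_{n-1}$$
and $S(\psi,P_n)$ has no point of norm at most $n$. The latter means that the compact set $P_n$ misses the $\sigma$-closed set
$$T_n:=\{x\in K:\ \|x\|\le n,\ \psi(x,y)\ge0\text{ for all }y\in P_n\}.$$
Choose a $\sigma$-closed convex $\sigma$-neighborhood $V_n$ of $0$ such that
$$V_n\subseteq\tfrac12V_{n-1},\qquad(P_n+V_n)\cap T_n=\emptyset,\qquad|\ell_n|\le1\text{ on }V_n .$$

Let $D$ be the $\sigma$-closure of $\bigcup_nP_n$. It is a feasible subset of $K\cap Z$. The sets $P_n$ increase, while the $\sigma$-closed sets $P_n+V_n$ decrease. Hence $D\subseteq P_n+V_n$ for every $n$. In particular each $\ell_n$ is bounded on $D$, so $D^\infty=\{0\}$. Finally, a point $x\in S(\psi,D)$ would belong to $T_n$ for large $n$, whereas $D\cap T_n=\emptyset$.
\end{proof}

\section{Existence Results}

We begin with the converse to Theorem \ref{thm:FHS}. A feasible set $C\subseteq K$ is called \emph{nontrivial} if $S(\psi,C)\ne C$. The bifunction $\psi=0$ shows that trivial sets must be left out of (iii)--(v) below.

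\begin{theorem}\label{thm:main}
Under assumption (P), the following are equivalent.
\begin{itemize}
\item[(i)] The asymptotic criterion is valid for $\psi$.
\item[(ii)] $S(\psi,C)\ne\emptyset$ for every linearly bounded feasible $C\subseteq K$.
\item[(iii)] No nontrivial feasible $C\subseteq K$ has a vanishing truncation sequence.
\item[(iv)] Condition $(K_\sigma)$ holds on every nontrivial feasible $C\subseteq K$.
\item[(v)] $\psi$ is coercive on every nontrivial feasible $C\subseteq K$ with $R(\psi,C)=\{0\}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii) holds because $R(\psi,C)\subseteq C^\infty$.

(ii)$\Rightarrow$(iii). Suppose that $x_k\in S(\psi,C_{n_k})$ is a vanishing truncation sequence of a nontrivial $C$. Apply Proposition \ref{prop:key} with $H=C$. Property (a) is nontriviality. Property (b) holds because each polytope in $C$ lies in $C_{n_k}$ for large $k$. Property (c) follows from convexity once $\|x_k\|\ge\rho$. The conclusion contradicts (ii).

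(iii)$\Rightarrow$(v)$\Rightarrow$(i) follows from parts (iv) and (iii) of Proposition \ref{prop:basic}, since on a trivial set every point is a solution.

(iii)$\Rightarrow$(iv). An unbounded sequence $x_n\in S(\psi,C_n)$ has a subsequence with $\|x_{n_k}\|\to\infty$ and $x_{n_k}/\|x_{n_k}\|\xrightarrow{\sigma}d\in C^\infty$. By (iii), $d\ne0$. Take $w_k=x_{n_k}$.

(iv)$\Rightarrow$(ii). Let $C$ be nontrivial and linearly bounded, and choose $x_n\in S(\psi,C_n)$. As $C^\infty\setminus\{0\}$ is empty, $(K_\sigma)$ forces $(x_n)$ to be bounded. Proposition \ref{prop:basic}(ii) gives a solution.
\end{proof}

Thus, when the criterion is valid, each nontrivial problem to which it applies is coercive and has a $\sigma$-compact solution set.

Conditions (iii) and (iv) still involve all feasible sets. For a bifunction defined on the whole space we can replace them by a condition on segments.

\medskip
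\noindent\textbf{Assumption (P$'$).} The space $X$ is reflexive, $K=X$, assumption (P) holds, each $\psi(\cdot,y)$ is norm continuous, and $S:=S(\psi,X)\ne X$.
\medskip

The continuity is automatic when $\psi(\cdot,y)$ is concave. For $y\in X$ put
$$G(y):=\{x\in X:\ x\in S(\psi,[y,x])\}.$$

We shall use normal functionals, as is customary in quasi-convex analysis. Assume (P$'$) and let $z\notin S$. By (P1), the open convex set $B(z):=\{x:\psi(x,z)>0\}$ is nonempty, and it does not contain $z$. Choose $a(z)\in X^*$ of norm one with $\la a(z),x-z\ra<0$ for all $x\in B(z)$. Then
\begin{align}
\la a(z),w-z\ra\ge0\quad&\Longrightarrow\quad\psi(z,w)\ge0,\label{eq:N1}\\
\la a(z),w-z\ra>0\quad&\Longrightarrow\quad\psi(w,z)<0.\label{eq:N2}
\end{align}
Indeed, $\psi(z,w)<0$ puts $w$ in $B(z)$ by (P1), and $\psi(w,z)\ge0$ puts $w$ in the closure of $B(z)$ by (P3).

\begin{theorem}\label{thm:segments}
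Assume (P$'$). The asymptotic criterion is valid for $\psi$ if and only if the following holds.
\begin{itemize}
\item[(E)] For every $y\in X$ there are $M>0$ and $\ell_1,\dots,\ell_m\in X^*$ such that
$$\|x\|\le M+\sum_{i=1}^m|\ell_i(x)|\qquad\text{for all }x\in G(y).$$
\end{itemize}
In that case no feasible set has a vanishing truncation sequence.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:estimate} with $g=0$, condition (E) says that no $G(y)$ contains a vanishing sequence. If $y\in C$, every truncation sequence of $C$ eventually lies in $G(y)$. So (E) excludes vanishing truncation sequences, and the criterion is valid by Theorem \ref{thm:main}.

Conversely, suppose that the criterion is valid. A sequence in $S$ is a truncation sequence of the nontrivial set $X$. By Theorem \ref{thm:main},
\begin{equation}\label{eq:S}
S\text{ contains no vanishing sequence.}
\end{equation}
Suppose that some $G(y)$ contains a vanishing sequence. After a translation we may assume $y=0$, and we write the sequence as $(2x_k)$. By \eqref{eq:S} we may assume that $x_k\notin S$ for all $k$. Put $a_k:=a(x_k)$. Since $\psi(2x_k,x_k)\ge0$, \eqref{eq:N2} gives $\la a_k,x_k\ra\le0$. Hence, by \eqref{eq:N1}, for every polytope $P$,
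\begin{equation}\label{eq:half}
a_k\ge0\text{ on }P\quad\Longrightarrow\quad x_k\in S(\psi,\co(P\cup\{x_k\})).
\end{equation}
Passing to a subsequence, assume that $a_k$ converges weakly to some $\bar a\in X^*$. We find a set $H$ as in Proposition \ref{prop:key}, which contradicts the validity of the criterion.

\smallskip
\emph{Case 1: $\bar a\ne0$.} Let $H:=\{w:\la\bar a,w\ra>0\}$. Property (b) follows from \eqref{eq:half}, because $a_k$ is positive at the vertices of $P\subseteq H$ for large $k$. Property (c) holds because $H$ is weakly open. For $h\in H$ and suitable signs, $(h\pm x_k)$ is a vanishing sequence in $H$. By \eqref{eq:S} there is $q\in H\setminus S$. As $H$ is open, there is $p\in H$ with $\la a(q),p-q\ra>0$. Then \eqref{eq:N2} gives (a).

\smallskip
\emph{Case 2: $\bar a=0$.} Put
$$\varepsilon_k:=\Bigl(\frac1k+\sum_{j=1}^\infty2^{-j}\frac{|\la a_k,x_j\ra|}{1+\|x_j\|}\Bigr)^{1/2}.$$
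By dominated convergence $\varepsilon_k\to0$, and therefore
\begin{equation}\label{eq:small}
\lim_{k\to\infty}\la a_k,x_j\ra/\varepsilon_k=0\qquad\text{for each }j.
\end{equation}
For an infinite set $N\subseteq\N$ let
$$\Gamma(N):=\bigcap_{n}\ \bigcup_{k\in N,\ k\ge n}\{w:\la a_k,w\ra>\varepsilon_k\}.$$
Each of these unions is open and dense. To see the density, take unit vectors $h_k$ with $\la a_k,h_k\ra\ge\frac12$. For any $w\in X$ and $\delta>0$, we have $\la a_k,w+\delta h_k\ra>\varepsilon_k$ for all large $k$. By Baire's theorem, $\Gamma(N)$ is dense.

Since $S$ is a closed proper subset of $X$, we can choose $q\in\Gamma(\N)\setminus S$. The set $N_1:=\{k:\la a_k,q\ra>\varepsilon_k\}$ is infinite. Next choose $p\in\Gamma(N_1)$ with $\la a(q),p-q\ra>0$. By \eqref{eq:N2}, $\psi(p,q)<0$. Pass to the subsequence on which both $\la a_k,p\ra$ and $\la a_k,q\ra$ exceed $\varepsilon_k$, and define
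$$H:=\Bigl\{w:\ \liminf_{k\to\infty}\la a_k,w\ra/\varepsilon_k>0\Bigr\}.$$
This set is convex and contains $p$ and $q$, so (a) holds. Property (b) follows from \eqref{eq:half}. By \eqref{eq:small}, $(1-t)z+tx_j\in H$ for all $z\in H$, all $j$ and $0\le t<1$. This gives (c).
\end{proof}

The following examples show the role of the assumptions.

\begin{example}
Let $\ell$ be a linear functional of norm one on $l_2$.
\begin{itemize}
\item[(i)] Property (P3) cannot be omitted from Theorem \ref{thm:main}. Let $f=0$ on $\{\ell\le0\}$ and $f=1$ elsewhere. Then $\psi(x,y)=f(y)-f(x)$ satisfies (P1) and (P2), and the problem is solvable on every feasible set. But $S(\psi,l_2)$ is a half-space, so condition (iii) of that theorem fails.

\item[(ii)] The conclusion $\psi(y,x)>0$ in (P1) cannot be relaxed to $\psi(y,x)\ge0$. Take $\psi(x,y)=\max\{1-\|y\|,0\}\,\ell(y-x)$. A minimizer of $\ell$ on $C_1$ solves the problem on $C$, and every point of $C$ does if $C_1=\emptyset$. Again $S(\psi,l_2)=\{\ell\le-1\}$ is a half-space.

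\item[(iii)] Theorem \ref{thm:segments} does not extend to arbitrary $K$. On $K=[0,\infty)\times l_2$ let $\psi((t,x),(s,y))=t\|y\|^2-s\|x\|^2$, which satisfies (P). A nontrivial $C$ contains a point $(s,y)$ with $s>0$. Its truncation sequences eventually satisfy $s\|x_k\|^2\le t_k\|y\|^2$, so they are not vanishing. Hence the criterion is valid, although $G(0)\supseteq\{0\}\times l_2$.
\end{itemize}
\end{example}

We can now characterize the problems that are solvable on every feasible set.

\begin{theorem}\label{thm:all}
Under assumption (P$'$), the following are equivalent.
\begin{itemize}
\item[(i)] $S(\psi,C)\neq\emptyset$ for every feasible set $C$.
\item[(ii)] $S(\psi,C)\neq\emptyset$ for every feasible set $C$ that is linearly bounded or two-dimensional.
\item[(iii)] Condition (E) holds, and every closed half-line $L$ with $R(\psi,L)\ne\{0\}$ meets $S$.
\end{itemize}
If $S$ is bounded, they hold if and only if $\psi$ is coercive on every feasible set.
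\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii) is clear.

(ii)$\Rightarrow$(iii). Theorems \ref{thm:main} and \ref{thm:segments} give (E). Suppose that a closed half-line $L$ with $R(\psi,L)\ne\{0\}$ misses $S$. After a translation, $L=\{tu:t\ge0\}$ with $0\neq u\in R(\psi,L)$. Put $a_n:=a(nu)$. Since $\psi((n+1)u,nu)\ge0$, \eqref{eq:N2} gives $\la a_n,u\ra\le0$.

By Baire's theorem there is $p\notin\R u$ with $\la a_n,p\ra\ne0$ for all $n$. Changing the sign of $p$ if necessary, we may assume that $\la a_n,p\ra>0$ for infinitely many $n$. Consider the two-dimensional feasible set
$$D:=\{sp+tu:\ s,t>0,\ st\ge1\}.$$
Let $x=sp+tu\in D$, and choose $n\ge3t$ with $\la a_n,p\ra>0$. Then $w:=\frac12(x+nu)$ belongs to $D$, and
$$2\la a_n,w-nu\ra=s\la a_n,p\ra+(t-n)\la a_n,u\ra>0 .$$
By \eqref{eq:N2} and (P1), $\psi(nu,w)>0$. By \eqref{eq:between}, $\psi(x,w)<0$. Thus $S(\psi,D)=\emptyset$, contrary to (ii).

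(iii)$\Rightarrow$(i). If $R(\psi,C)=\{0\}$, apply Theorem \ref{thm:segments}. Otherwise take $0\ne u\in R(\psi,C)$ and $y\in C$. The half-line $L=y+[0,\infty)u$ lies in $C$, and $u\in R(\psi,L)$. So $C$ contains a point of $S$, which solves the problem on $C$.

Finally, let $S$ be bounded and assume (iii). If $0\ne u\in R(\psi,C)$, the preceding argument applied to $y+nu$ for every $n$ shows that $S$ is unbounded. Hence $R(\psi,C)=\{0\}$ for all $C$. Coercivity follows from the last assertion of Theorem \ref{thm:segments} and Proposition \ref{prop:basic}(iv). The converse is Proposition \ref{prop:basic}(iii).
\end{proof}

For the rest of this section, $X$ is reflexive and $A:X\to X^*$ is monotone and hemicontinuous. For $b\in X^*$ and a feasible set $C$, consider
$$VI(b,C)\qquad\text{find }x\in C\text{ with }\la Ax-b,y-x\ra\ge0\text{ for every }y\in C.$$
By Remark \ref{rem:Minty}, this is $(EP)$ for $\psi_b(x,y):=\la Ay-b,y-x\ra$. The condition $R(\psi_b,C)=\{0\}$ becomes the compatibility condition
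\begin{equation}\label{eq:compat}
\sup_{y\in C}\la Ay,u\ra>\la b,u\ra\qquad\text{for all }u\in C^\infty\setminus\{0\}.
\end{equation}
We call $A$ \emph{semicoercive} if there are $c,M>0$ and $\ell_1,\dots,\ell_m\in X^*$ such that
$$\la Ax,x\ra\ge c\|x\|-M-\sum_{i=1}^m|\ell_i(x)|\qquad\text{for all }x\in X .$$

\begin{corollary}\label{cor:semi}
Let $X$ be reflexive, and let $A:X\to X^*$ be monotone, hemicontinuous and not identically zero. The following are equivalent.
\begin{itemize}
\item[(i)] $VI(0,C)$ has a solution for every linearly bounded feasible set $C$.
\item[(ii)] $A$ is semicoercive.
\item[(iii)] $VI(b,C)$ has a solution for all $b\in X^*$ and feasible $C$ that satisfy \eqref{eq:compat}.
\end{itemize}
\end{corollary}

\begin{proof}
For $y,y'\in X$ and $w=2y-y'$, monotonicity gives
\begin{equation}\label{eq:shift}
\la Ax,x-y'\ra\le2\la Ax,x-y\ra-\la Aw,x-w\ra .
\end{equation}
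Call a vanishing sequence \emph{flat} if $\limsup_k\la Ax_k,x_k-y\ra/\|x_k\|\le0$. By \eqref{eq:shift}, this property does not depend on $y$. A semicoercive operator has no flat sequence. Conversely, if $A$ is not semicoercive, Proposition \ref{prop:estimate} with $G=X$ and $g(x)=\la Ax-A0,x\ra$ provides one.

(i)$\Rightarrow$(ii). Since $A\not\equiv0$, the bifunction $\psi_0$ satisfies (P$'$). By Theorems \ref{thm:main} and \ref{thm:segments}, it satisfies (E). Suppose that $(x_k)$ is flat. Translate so that $0\notin S(\psi_0,X)$, which preserves flatness and (E). Then there is $w$ with $\la Aw,w\ra<0$. Put $e_k:=x_k/\|x_k\|$ and
$$\delta_k:=\max\{\la Ax_k,e_k\ra,0\}+|\la Aw,e_k\ra|,$$
so that $\delta_k\to0$. Choose $r_k\to\infty$ with $0<r_k\le\|x_k\|$ and $r_k\delta_k\to0$, and let $z_k:=r_ke_k$. By monotonicity, $\la Az_k,z_k\ra\le r_k\delta_k$. Now \eqref{eq:shift} with $y=0$ and $y'=-w$ gives
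$$\la Az_k,z_k+w\ra\le3r_k\delta_k+\la Aw,w\ra<0$$
for large $k$. So $z_k$ solves $VI(0,[-w,z_k])$, and $G(-w)$ contains a vanishing sequence. This contradicts (E).

(ii)$\Rightarrow$(iii). Fix $y\in C$. A truncation sequence of $C$ for $\psi_b$ eventually satisfies $\la Ax_k-b,x_k-y\ra\le0$. If it were vanishing, it would be flat. Hence Proposition \ref{prop:basic} gives a solution.

(iii)$\Rightarrow$(i) is clear.
\end{proof}

\begin{remark}
A bounded linear monotone operator is semicoercive exactly when, for some $c>0$, $\la Ax,x\ra\ge c\|x\|^2$ on a closed subspace $Y$ of finite codimension. For necessity, take $Y=\bigcap_i\ker\ell_i$ and rescale from a large sphere. For sufficiency, note that the distance from a weakly null sequence to $Y$ tends to zero, so there is no flat sequence. Thus Corollary \ref{cor:semi} shows that semicoercivity modulo finitely many directions, the classical hypothesis going back to \cite{LS}, is necessary for a nonzero operator.
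\end{remark}

\begin{corollary}\label{cor:LS}
Let $X$ be reflexive, and let $A:X\to X^*$ be monotone and hemicontinuous. Then $VI(b,C)$ has a solution for every $b\in X^*$ and every feasible set $C$ if and only if $A$ is semicoercive and
\begin{equation}\label{eq:lines}
\lim_{t\to+\infty}\la A(y+tu),u\ra=+\infty\qquad\text{for all }y\in X,\ u\ne0 .
\end{equation}
\end{corollary}

\begin{proof}
Condition \eqref{eq:lines} implies \eqref{eq:compat} for all $b$ and $C$, so Corollary \ref{cor:semi} gives sufficiency. Conversely, apply that corollary to some $A-b\not\equiv0$. It shows that $A-b$, and hence $A$, is semicoercive. The function in \eqref{eq:lines} is nondecreasing in $t$. If it were bounded above, any $b$ with $\la b,u\ra$ larger than its supremum would give an unsolvable problem on $y+[0,\infty)u$.
\end{proof}

These conditions do not imply the classical coercivity of $A$, even for Lipschitz, positively homogeneous operators on a Hilbert space.

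\begin{example}\label{ex:noncoercive}
On the Hilbert space $\R\times l_2$ let
$$A(t,x):=(t-2\|x\|,\ x+Tx),\qquad T(x^i)_i:=(x^i/i)_i .$$
This operator is Lipschitz and positively homogeneous. For $z=(t,x)$ and $z'=(t',x')$,
$$\la Az-Az',z-z'\ra\ge(|t-t'|-\|x-x'\|)^2,\qquad\la Az,z\ra=(t-\|x\|)^2+\la Tx,x\ra .$$
So $A$ is monotone. Since $s^2\ge s-1$, we get $\la Az,z\ra\ge\|z\|-2|t|-1$, so $A$ is semicoercive. Moreover $\la Au,u\ra>0$ for $u\ne0$, and $\la A(y+su),u\ra=s\la Au,u\ra+O(1)$, so \eqref{eq:lines} holds. Hence every $VI(b,C)$ is solvable.

However, let $(e_k)$ be the unit vector basis and $z_k:=\sqrt k\,(1,e_k)$. Then $\la Az_k,z_k\ra=1$ and $\|Az_k\|=O(\|z_k\|)$. So there is no $y$ for which $\la Az,z-y\ra/\|z\|\to+\infty$ as $\|z\|\to\infty$.
\end{example}

\section{Application in Optimization}

In this section $X$ is reflexive, $K$ is feasible, and $f:K\to\R$ is sequentially weakly lower semicontinuous. For a feasible $C\subseteq K$ we consider
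$$(MP)\qquad\text{minimize }f(x)\text{ over }x\in C .$$
This is $(EP)$ for $\psi(x,y)=f(y)-f(x)$. We assume no convexity of any kind, so (P) may fail. The method of Section 3 can be adapted, with the intermediate value theorem taking the place of (P3).

\begin{proposition}\label{prop:min}
Let $p,x_k\in K$ and $\mu\in\R$. Suppose that $\|x_k\|\to\infty$, that $x_k/\|x_k\|\to u$ weakly, and that
$$f(x_k)\le\mu<\inf_{s\ge0}f(p+su)\qquad\text{for all }k .$$
Assume either that $u=0$ and $f$ is continuous on segments, or that $f$ is uniformly continuous. Then the closed convex hull $W$ of $\{p,x_1,x_2,\dots\}$ contains a feasible set on which $f$ has no minimum.
\end{proposition}

\begin{proof}
Translate so that $p=0$. Note that $u\in W^\infty$. For a polytope $P$ with $0\in P\subseteq W$, put
$$\widehat P:=P+[0,\infty)u,\qquad m(P):=\inf_{\widehat P}f,\qquad P^{k,t}:=\co(P\cup\{tx_k\})\quad(0\le t\le1).$$
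The set $\widehat P$ is a feasible subset of $W$, and $P\subseteq P^{k,t}\subseteq P^{k,1}$. The sets
$$F_j:=\{x\in K:\|x\|\le j,\ f(x)\le\mu\}$$
are weakly sequentially compact. Let $d_j(P)$ be the distance between $\widehat P$ and $F_j$, taken to be $+\infty$ if $F_j$ is empty. Suppose that $m(P)>\mu$. Then $\widehat P$ misses $F_j$, so $d_j(P)>0$. We need two further facts.

\smallskip
\emph{First, $\liminf_kd_j(P^{k,1})\ge d_j(P)$.} We may assume $F_j\ne\emptyset$. Choose $w_k\in\widehat{P^{k,1}}$ and $y_k\in F_j$ with $\|w_k-y_k\|\le d_j(P^{k,1})+1/k$. The sequence $(w_k)$ is bounded. Since $0\in P$, we can write
$$w_k=z_k+s_k\,x_k/\|x_k\|+t_ku,\qquad z_k\in P,\quad s_k,t_k\ge0,$$
with $t_k=0$ if $u=0$. The sequences $(s_k)$ and $(t_k)$ are bounded. This is clear if $u=0$, and otherwise it follows by applying a functional that is positive at $u$. So every subsequence of $(w_k,y_k)$ has a further subsequence converging weakly to a point of $\widehat P\times F_j$. The claim follows from weak lower semicontinuity of the norm.

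\smallskip
\emph{Second, for fixed $k$, the function $t\mapsto m(P^{k,t})$ is finite and continuous on $[0,1]$.} It is the infimum of the functions
$$t\mapsto f((1-\lambda)z+\lambda tx_k+su),\qquad z\in P,\ \lambda\in[0,1],\ s\ge0,$$
and it is finite at $t=0$. If $f$ is uniformly continuous, this family is uniformly equicontinuous, and the claim follows. Now let $u=0$ and let $f$ be continuous on segments. Each member of the family is continuous, so the infimum is upper semicontinuous. It is also finite and lower semicontinuous, because $f$ is lower semicontinuous and $P\times[0,1]$ is compact.

\smallskip
Put $P_1:=\{0\}$ and $\delta:=m(P_1)-\mu>0$. We construct increasing polytopes $P_n\subseteq W$ and numbers $\eta_n>0$ such that
$$m(P_n)=\mu+\delta/n,\qquad d_j(P_n)>\eta_j\quad\text{for }j\le n .$$
Start with any $\eta_1\in(0,d_1(P_1))$. Given $P_n$ and $\eta_1,\dots,\eta_n$, the first fact gives $k$ with $d_j(P_n^{k,1})>\eta_j$ for $j\le n$. We have $m(P_n^{k,0})=\mu+\delta/n$ and $m(P_n^{k,1})\le\mu$. By the second fact there is $t$ with $m(P_n^{k,t})=\mu+\delta/(n+1)$. Set $P_{n+1}:=P_n^{k,t}$, and choose $\eta_{n+1}\in(0,d_{n+1}(P_{n+1}))$.

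Let $D$ be the norm closure of $\bigcup_n\widehat{P_n}$. It is a feasible subset of $W$, at distance at least $\eta_j$ from each $F_j$. Hence $f>\mu$ on $D$, while $\inf_Df=\mu$.
\end{proof}

The asymptotic condition in (i) below is the one used in \cite[Theorem 3]{FHS}.

\begin{theorem}\label{thm:min}
Let $X$ be reflexive and $K$ feasible. Let $f:K\to\R$ be sequentially weakly lower semicontinuous and continuous on segments. The following are equivalent.
\begin{itemize}
\item[(i)] $(MP)$ has a solution on every feasible $C\subseteq K$ such that $(f|_C)^{\sigma g}(u)>\inf_Cf$ for all $u\in C^\infty\setminus\{0\}$.
\item[(ii)] $(MP)$ has a solution on every linearly bounded feasible $C\subseteq K$.
\item[(iii)] $f(x_k)\to\sup_Kf$ for every vanishing sequence $(x_k)\subseteq K$.
\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii) is clear.

(ii)$\Rightarrow$(iii). Otherwise there are $p\in K$, $\mu\in\R$ and a vanishing sequence with $f(x_k)\le\mu<f(p)$. Translate so that $p=0$. A normalized weakly null sequence has a basic subsequence (Bessaga--Pe\l czy\'nski; see \cite{Meg}), so we may assume that $(x_k)$ is basic. Its coordinate functionals separate the points of its closed span, and they take values in $[0,1]$ on the closed convex hull $W$ of $\{0,x_1,x_2,\dots\}$. Hence $W$ and all its feasible subsets are linearly bounded. Proposition \ref{prop:min} with $u=0$ contradicts (ii).

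(iii)$\Rightarrow$(i). Suppose that $f$ has no minimum on a feasible $C\subseteq K$. Then $\inf_Cf<\sup_Kf$, and a minimizing sequence $(x_k)$ has no bounded subsequence. We may assume that $x_k/\|x_k\|\to u$ weakly. By (iii), $u\neq0$. Thus
\begin{equation}\label{eq:escape}
u\in C^\infty\setminus\{0\},\qquad f^{\sigma g}(u)\le(f|_C)^{\sigma g}(u)\le\inf_Cf ,
\end{equation}
so $C$ does not satisfy the condition in (i).
\end{proof}

For uniformly continuous functions, $f^{\sigma g}$ also decides attainment on all feasible sets.

\begin{theorem}\label{thm:minall}
Let $X$ be reflexive and $K$ feasible. Let $f:K\to\R$ be sequentially weakly lower semicontinuous and uniformly continuous. Then $(MP)$ has a solution on every feasible $C\subseteq K$ if and only if both of the following hold.
\begin{itemize}
\item[(a)] $f(x_k)\to\sup_Kf$ for every vanishing sequence $(x_k)\subseteq K$.
\item[(b)] For all $y\in K$ and $u\in K^\infty\setminus\{0\}$, there is $t\ge0$ with $f(y+tu)\le f^{\sigma g}(u)$.
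\end{itemize}
\end{theorem}

\begin{proof}
Assume (a) and (b), and suppose that $f$ has no minimum on $C$. By (a) there is $u$ as in \eqref{eq:escape}. For $y\in C$, (b) gives a point $y+tu\in C$ with $f(y+tu)\le\inf_Cf$. This is a contradiction.

Conversely, suppose that $(MP)$ is always solvable. Theorem \ref{thm:min} gives (a). Suppose that (b) fails for $y$ and $u$. Since $f$ has a minimum on $y+[0,\infty)u$, there is $\mu\in\R$ with
$$f^{\sigma g}(u)<\mu<\min_{t\ge0}f(y+tu).$$
So there are $x_k\in[f\le\mu]$ and $t_k\to\infty$ with $x_k/t_k\to u$ weakly. Along a subsequence, $\|x_k\|/t_k$ tends to a finite limit $c\ge\|u\|>0$. Then $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to u/c$ weakly. Proposition \ref{prop:min} with $p=y$ gives a feasible set on which $f$ has no minimum, a contradiction.
\end{proof}

The first example below illustrates Theorem \ref{thm:minall}. The second shows that its uniform continuity cannot be replaced by continuity.

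\begin{example}
On $\R\times l_2$ let $f(t,x):=\max\{\sin t,\ \|x\|-\sqrt{|t|}\}$. This function is uniformly continuous and weakly lower semicontinuous, and it is neither quasi-convex nor coercive. Along a vanishing sequence $|t_k|=o(\|x_k\|)$, so $f\to+\infty$. For $u=(s,x)\ne0$, we have $f^{\sigma g}(u)=+\infty$ if $x\ne0$, and $f^{\sigma g}(u)=-1$ if $x=0$. Every half-line in a direction $(s,0)$ meets $[f\le-1]$. Hence $f$ attains its minimum on every feasible set, although $f^{\sigma g}(1,0)=\inf f$.
\end{example}

\begin{example}
On $\R^2$ let $f(s,t):=\max\{0,\ 1-|t|(1+s^2)\}$. Condition (b) fails, because $f^{\sigma g}(1,0)=0$ and $f=1$ on the horizontal axis. Now let $C$ be an unbounded feasible set on which $f>0$. It has a nonzero asymptotic direction, which must be horizontal. This forces $C$ to lie in the horizontal axis, where $f$ is constant. Every other feasible set is compact or contains a zero of $f$. So $f$ attains its minimum on every feasible set.
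\end{example}

\end{document}
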